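# Strong Gaussian Approximation of Constant Learning Rate SGD at the KMT Rate, Uniformly in the Learning Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We construct a Gaussian process that follows the accumulated errors of constant learning rate stochastic gradient descent (SGD) for $n$ iterations to within $Cn^{1/p}$ in $L^p$. The gradient noise is assumed nondegenerate with $p>2$ moments, and $C$ does not depend on the learning rate $\gamma$. Earlier bounds either keep $\gamma$ fixed or cannot go below $n^{1/4}$. No relation between $n$ and $\gamma$ is required, and the same coupling controls the individual iterates. When $\gamma=O(n^{-1/2})$, a fully explicit Gaussian process attains the rate in probability. We show that the moment bound is sharp. We also show that nondegeneracy cannot be dropped: with bounded but singular noise, no Gaussian process need achieve error $o_{\mathbb P}(n^{1/6})$.

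## 1 Introduction

Let $G(\theta)=\mathbb E\,g(\theta,X)$ be strongly convex on $\mathbb R^d$, with minimizer $\theta^*$. Given i.i.d. observations $X_1,X_2,\dots$ and a fixed starting point $\theta_0$, SGD with learning rate $\gamma$ is the recursion
$$\theta_k=\theta_{k-1}-\gamma\nabla g(\theta_{k-1},X_k).\tag{1}$$
Simultaneous confidence intervals and boundary crossing probabilities depend on the whole path of the accumulated errors $\sum_{k\le m}(\theta_k-\theta^*)$, $m\le n$. One therefore wants a Gaussian process that stays uniformly close to this path. For independent summands with $p$ moments, the benchmark error is the Komlós–Major–Tusnády (KMT) rate $n^{1/p}$.

Longer runs use smaller learning rates, so the bound should hold uniformly in $\gamma$. Keslin and Wu (2026, Theorem 3.1) give such a bound. With $p>4$ moments, their error is
$$O_{\mathbb P}\big(n^{1/p}+\gamma^{-1/2}+\sqrt{n\gamma}+n\gamma^{3/2}\big).\tag{2}$$
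The two middle terms have product $\sqrt n$. Hence (2) is never better than $n^{1/4}$, whatever the learning rate and the number of moments.

We remove the last three terms of (2), for every $p>2$. They arise from linearizing at $\theta^*$ and treating what is left as error. We instead linearize along the deterministic gradient descent path, and we couple the noise and the nonlinear remainder together with one Gaussian sequence. This changes the Gaussian process and requires nondegenerate noise. Section 5 shows that some such requirement is unavoidable.

### 1.1 Related work

The closest result is (2). For fixed $\gamma$, Li, Lou, Richter and Wu (2026) obtain the error $o_{\mathbb P}(n^{1/p})$ around the stationary mean, building on Berkes, Liu and Wu (2014) and Karmakar and Wu (2020). Li and Wu (2026) prove the KMT rate for stationary vector processes, uniformly over classes with a common polynomial bound on the tails of the dependence measure. For SGD these tails stay of order one up to lag $1/\gamma$, so there is no such common bound as $\gamma\to0$. Path approximations for decreasing learning rates appear in Xie et al. (2024) and Bonnerjee, Karmakar and Wu (2025). The leading stationary bias is known from Dieuleveut, Durmus and Bach (2020).

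Our proof uses several existing ideas. The dyadic decomposition comes from Komlós, Major and Tusnády (1975). Transport along the Ornstein–Uhlenbeck (OU) interpolation comes from Otto and Villani (2000). Ledoux, Nourdin and Peccati (2015) and Bonis (2020) bound its velocity by Stein-type identities, and we borrow Bonis's truncation at the current noise level. Fang et al. (2026) use related estimates to obtain a strong approximation for i.i.d. vectors, with a logarithmic loss. Li and Wu (2026) use clipped memory layers and a Gaussian change of variables, and we use similar devices in Appendix B.

The new ingredients are a coupling theorem whose constant does not depend on the range of dependence (Theorem A.1), and estimates that verify its hypotheses for SGD under only $p$ moments.

## 2 Assumptions and notation

We write $|\cdot|$ for Euclidean and operator norms, $\|V\|_p=(\mathbb E|V|^p)^{1/p}$, and $S(\theta)=\operatorname{Cov}\nabla g(\theta,X)$. Fix $p>2$.

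**Assumption 1.** $G$ is $C^2$ and $\mu$-strongly convex, and $\mathbb E\nabla g(\theta,X)=\nabla G(\theta)$.

**Assumption 2.** $\|\nabla g(\theta^*,X)\|_p\le L_p$ and $\|\nabla g(\theta,X)-\nabla g(\theta',X)\|_p\le L_p|\theta-\theta'|$.

**Assumption 3.** $|\nabla^2G(\theta)-\nabla^2G(\theta')|\le L_H|\theta-\theta'|$.

**Assumption 4.** $S(\theta)\succeq s_0\,\mathrm{Id}$ for some $s_0>0$ whenever $|\theta-\theta^*|\le|\theta_0-\theta^*|$.

The hypotheses behind (2) imply Assumptions 1–3, since a bounded Hessian with a Lipschitz derivative is Lipschitz. Assumption 4 is additional. Outside Appendix A, the positive constants $C,c,\gamma_0$ depend only on $p,d,\mu,L_p,L_H,s_0$ and $|\theta_0-\theta^*|$.

Put $A=\nabla^2G(\theta^*)$ and $S=S(\theta^*)$. Starting from $\bar\theta_0=\theta_0$, define
$$\bar\theta_k=\bar\theta_{k-1}-\gamma\nabla G(\bar\theta_{k-1}),\qquad A_k=\nabla^2G(\bar\theta_{k-1}),\qquad S_k=S(\bar\theta_{k-1}).$$
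For small $\gamma$, (1) has a stationary solution $\theta_k^\circ$. Let
$$\beta_\gamma=\mathbb E\theta_0^\circ-\theta^*,\qquad \Omega_\gamma=A\sum_{k\in\mathbb Z}\operatorname{Cov}(\theta_0^\circ,\theta_k^\circ)\,A,\qquad M=S^{-1/2}\Omega_\gamma^{1/2},\qquad \sigma_k=S_k^{1/2}M .$$

## 3 Accumulated errors: approximation at the KMT rate

For i.i.d. standard normal vectors $N_k$, define the Gaussian process
$$\theta_k^\diamond=\bar\theta_k+\beta_\gamma+e_k^\diamond,\qquad e_k^\diamond=(\mathrm{Id}-\gamma A_k)e_{k-1}^\diamond+\gamma\sigma_kN_k,\qquad e_0^\diamond=0.\tag{3}$$

**Theorem 3.1 (Uniform KMT).** *Suppose Assumptions 1–4 hold. For every $n\ge1$ and $0<\gamma\le\gamma_0$, the $N_k$ can be constructed on an extension of the probability space so that*
$$\mathbb E\max_{m\le n}\Big|\sum_{k=1}^m(\theta_k-\theta_k^\diamond)\Big|^p\le Cn,\qquad \mathbb E\max_{1\le k\le n}|\theta_k-\theta_k^\diamond|^p\le Cn\gamma^p.$$
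*In particular, for all $x>0$,*
$$\mathbb P\Big\{\max_{m\le n}\Big|\sum_{k=1}^m(\theta_k-\theta_k^\diamond)\Big|>x\Big\}\le \frac{Cn}{x^p}.$$

*Proof outline.* The centered iterates are a stable linear filter of independent noise plus a remainder. We sum the remainder over blocks slightly longer than $1/\gamma$. Up to a negligible error, each such sum depends on only two blocks of data.

We then expand the combined input in the Haar basis and move the coefficients to a standard Gaussian along an OU interpolation, with fine scales moving faster than coarse ones. A Gaussian change of measure bounds the velocity of each coefficient. The linear part of the velocity nearly cancels, because $\Omega_\gamma$ is the exact long-run covariance of the input. The displacements that remain are summable over scales. Appendices A and B give the full proof.

The quantities $\beta_\gamma$ and $\Omega_\gamma$ usually have no closed form. They are not needed at the scaling $\gamma\sim c/\sqrt n$ studied by Keslin and Wu. Let $A\Gamma+\Gamma A=S$ and $\beta=-\frac12A^{-1}\nabla^3G(\theta^*)[\Gamma]$. Define $\theta_k^\dagger$ as in (3), with $\gamma\beta$ in place of $\beta_\gamma$ and $S_k^{1/2}$ in place of $\sigma_k$.

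**Theorem 3.2 (Explicit process).** *Suppose also that $\nabla^2G$ is differentiable at $\theta^*$ and that $\gamma=\gamma_n=O(n^{-1/2})$. Then there are couplings with*
$$\max_{m\le n}\Big|\sum_{k=1}^m(\theta_k-\theta_k^\dagger)\Big|=O_{\mathbb P}(n^{1/p}).$$

The proof is in Appendix B.

## 4 Burn in and the iterate trajectory

After a burn in, nondegeneracy is needed only at the optimum. In this section $\theta_k^\diamond$ is the process (3) for the starting point $\theta^*$. It is a Gaussian autoregression with mean $\theta^*+\beta_\gamma$, coefficient $\mathrm{Id}-\gamma A$ and innovation covariance $\gamma^2\Omega_\gamma$.

**Corollary 4.1.** *Suppose Assumptions 1–3 hold and $S\succeq s_0\mathrm{Id}$. Let $\gamma\le\gamma_0$ and $n_0=\lceil4(\mu\gamma)^{-1}\log(1/\gamma)\rceil$. For any $\theta_0$ and $n$ there is a coupling with*
$$\Big\|\max_{m\le n}\Big|\sum_{k=n_0+1}^{n_0+m}(\theta_k-\theta_k^\diamond)\Big|\Big\|_p+\frac1\gamma\Big\|\max_{n_0<k\le n_0+n}|\theta_k-\theta_k^\diamond|\Big\|_p\le C(n+n_0)^{1/p}.$$

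For $n=T/\gamma$, the trajectory error divided by $\sqrt\gamma$ is at most $C\gamma^{1/2-1/p}\{T+\log(1/\gamma)\}^{1/p}$ in $L^p$. It therefore vanishes on growing horizons $T=o(\gamma^{1-p/2})$.

## 5 Lower bounds

The first result shows that the moment bound for the accumulated errors has the best order over our class of models whenever $n\gamma\ge1$.

**Proposition 5.1.** *Let $1/n\le\gamma\le1$, $d=1$, $g(\theta,X)=\theta^2/2-\theta X$ and $\theta_0=0$. There is a centered $X$ with $\mathbb EX^2\ge1$ and $\mathbb E|X|^p\le2$ such that every Gaussian variable $N$, under every coupling, satisfies $\|\sum_{k\le n}\theta_k-N\|_p\ge n^{1/p}/4$.*

The second shows that without Assumption 4 the rate can fail for $p>6$, whichever Gaussian process is used.

**Theorem 5.2 (Singular noise).** *Let $\theta=(u,v)\in\mathbb R^2$, let $X$ be uniform on $\{-1,1\}$, and take*
$$g(\theta,X)=\tfrac12|\theta|^2-Xu(1+v),\qquad\theta_0=0.$$
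*Assumptions 1–3 hold for every $p$, and $S=\operatorname{diag}(1,0)$. Let $n=T^3$ and $\gamma=T^{-2}$ for integers $T\to\infty$. No Gaussian processes $\theta^\diamond$ satisfy*
$$\max_{m\le n}\Big|\sum_{k=1}^m(\theta_k-\theta_k^\diamond)\Big|=o_{\mathbb P}(n^{1/6}).$$

Both proofs are in Appendix C.

## 6 Discussion

For nondegenerate noise, the growing memory of SGD does not worsen the KMT moment bound. For singular noise it can, and we have not determined the exact rate in that case. Our threshold $\gamma_0$ is not explicit and may be smaller than that of Keslin and Wu. Proposition 5.1 concerns a class of noise laws, so it does not exclude faster rates in probability for one fixed law when $\gamma$ is very small.

## Appendix A. KMT for block perturbations of independent sums

We use the Burkholder–Rosenthal inequalities (Burkholder, 1973; Hitczenko, 1990; Pinelis, 1994). Let $r\ge2$, let $d_j$ be martingale differences in a Hilbert space, and let $Z_j\ge0$ be adapted. Then
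$$\Big\|\max_m\Big|\sum_{j\le m}d_j\Big|\Big\|_r\le C_r\Big\{\Big\|\sum\mathbb E_{j-1}|d_j|^2\Big\|_{r/2}^{1/2}+\Big(\sum\mathbb E|d_j|^r\Big)^{1/r}\Big\},\tag{A.1}$$
$$\Big\|\sum Z_j\Big\|_r\le C_r\Big\{\Big\|\sum\mathbb E_{j-1}Z_j\Big\|_r+\Big(\sum\mathbb EZ_j^r\Big)^{1/r}\Big\}.\tag{A.2}$$
For independent summands, the last term may be replaced by a uniform bound on the summands. When the $i$th summand depends on a bounded number of independent blocks around block $i$, we apply these inequalities after splitting the sum into independent families.

Let $b\le n$ be powers of two and $B_i=\{(i-1)b+1,\dots,ib\}$ for $1\le i\le n/b$. Objects with an index out of range are empty or zero. Let $X_1,\dots,X_n$ be independent. Let $\zeta_k\in\mathbb R^d$ be a centered function of $X_k$, and let $W_i\in\mathbb R^d$ be a centered function of the data in $B_{i-1}\cup B_i$. Put
$$Y_k=\zeta_k+W_i/b\quad(k\in B_i),\qquad c_i=\operatorname{Cov}\Big(\sum_{k\in B_i}Y_k,\sum_{k\le n}Y_k\Big)-b\,\mathrm{Id}.$$

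**Theorem A.1.** *Let $\delta>0$, $b\le n^{1-\delta}$, $z=n^{1/p-\delta}$ and $0\le w\le\min(z,\sqrt b)$. Suppose that*

- *(a) $\|\zeta_k\|_p\le K$ and $|\operatorname{Cov}\zeta_k-\mathrm{Id}|\le Kw/\sqrt b$;*
- *(b) $\|W_i\|_2\le Kw$, $\|W_i\|_p\le K\sqrt b$ and $\mathbb E|W_i|^p\mathbf 1\{|W_i|>z\}\le Kb$;*
- *(c) $\sum_i|c_i|\le Kw\sqrt b$.*

*Then some extension carries i.i.d. standard normal vectors $N_k$ with*
$$\Big\|\max_{m\le n}\Big|\sum_{k\le m}(Y_k-N_k)\Big|\Big\|_p\le C(p,d,K,\delta)\,n^{1/p}.$$

Decreasing $\delta$ preserves the hypotheses, and bounded $n$ is trivial. So assume that $\delta<1/p$ and that $n$ is large. Set
$$x=n^{1/p},\quad s=\tfrac12-\tfrac1p,\quad \eta=\delta s/8,\quad \epsilon=n^{-4\eta},\quad q=4p/\eta,\quad L_0=n^{1-\eta}.$$
For $L\in\{2,4,\dots,n\}$ put
$$x_L=\max(L,L_0)^{1/p},\qquad\omega_L=(xx_L)^{1/2},\qquad\lambda_L=\omega_L^2/L,\qquad\kappa^2=\sum_L\omega_L^{-2}.$$
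Then
$$z\le x_L\le\omega_L\le x,\qquad\sum_Lx_L^2/\omega_L^2\le C,\qquad\kappa x\le Cn^{\eta/2},\qquad\kappa z\le Cn^{-\delta/2}\le C\epsilon.\tag{A.3}$$

Let $\zeta_k^L$ be $\zeta_k\mathbf 1\{|\zeta_k|\le x_L\}$ minus its mean. Define $W_i^L$ in the same way, and let $Y_k^L=\zeta_k^L+W_i^L/b$.

Let $(h_I)$ be the orthonormal Haar basis of $\mathbb R^n$, including the constant vector. Write $L_I$ for the length of the support of $h_I$, and $\lambda_I=\lambda_{L_I}$. Define
$$F_I=\sum_kh_I(k)Y_k^{L_I},\qquad F=(F_I)\in\mathbb R^{nd},\qquad\tilde Y_k=\sum_Ih_I(k)F_I .$$

**Lemma A.2 (Truncation).** $\|\max_m|\sum_{k\le m}(Y_k-\tilde Y_k)|\|_p\le Cx$.

*Proof.* Let $\Pi_L$ average over dyadic intervals of length $L$. Since $\tilde Y=\Pi_nY^n+\sum_L(\Pi_{L/2}-\Pi_L)Y^L$, summation by parts gives
$$Y-\tilde Y=(Y-Y^n)+\sum_{L<n}(\mathrm{Id}-\Pi_L)(Y^{2L}-Y^L).$$
By (A.2), (a) and (b), $\|\sum_k|Y_k-Y_k^n|\|_p\le C(nx^{1-p}+n^{1/p})\le Cx$.

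The term with index $L$ vanishes unless $2L>L_0$, and in that case $L\ge b$. Its partial sums are at most twice the largest sum of $|Y_k^{2L}-Y_k^L|$ over a dyadic interval of length $L$. Such a sum is dominated by a sum of terms $|\zeta_k^{2L}-\zeta_k^L|$ and $|W_i^{2L}-W_i^L|$. These are bounded by $4x_L$ and have total mean at most $CLx_L^{1-p}\le Cx_L$. By (A.2) their sum has $L^q$ norm at most $Cx_L$. There are $n/L$ intervals, and $\sum_{2L>L_0}(n/L)^{1/q}x_L\le Cx$. ∎

**Lemma A.3 (Covariance).** *For every $I$,*
$$\sum_J\lambda_J^{-1}\big|\operatorname{Cov}(F_J,F_I)-\mathbf 1_{\{I=J\}}\mathrm{Id}\big|^2\le C.$$

*Proof.* We first remove the truncation. Let $\alpha\in\mathbb R^{nd}$ be a unit vector supported on one block. By (a), (b) and (A.1), both $\langle\alpha,Y\rangle$ and $\langle\alpha,Y^L\rangle$ have $L^p$ norm at most $C$.

Their difference is $V-\mathbb EV$, where $V$ collects the discarded large values. We have
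$$\operatorname{Var}V\le CL_0^{2/p-1},\qquad\mathbb P(V\ne0)\le Cb/L_0\le Cn^{-\delta/2}\le\tfrac12 .$$
As $(\mathbb EV)^2\le\mathbb P(V\ne0)\mathbb EV^2$, it follows that $\mathbb EV^2\le2\operatorname{Var}V$. Hence
$$\|V\|_{p/(p-1)}\le\|V\|_2\,\mathbb P(V\neq0)^s\le CL_0^{1/p-1/2}\epsilon.$$
All covariance matrices here are block tridiagonal. Hölder's inequality therefore gives, for all $L,L'$,
$$n\,|\operatorname{Cov}(Y^{L'},Y^L)-\operatorname{Cov}Y|^2\le Cx^2n^\eta\epsilon^2.\tag{A.4}$$

Now put $\mathcal C=\operatorname{Cov}Y-\mathrm{Id}$, so that $|\mathcal C|\le Cw/\sqrt b$. Regard $\mathcal Ch_I$ as a sequence of $d\times d$ matrices. We claim that for every $L'$,
$$L'\sum_{L_J=L'}|\langle h_J,\mathcal Ch_I\rangle|^2\le Cw^2.\tag{A.5}$$
For $L'\le b$ this is Bessel's inequality. For $L'>b$, the function $\sqrt{L'}h_J$ is constant and equal to $0$ or $\pm1$ on each block. Thus
$$\sum_{L_J=L'}\sqrt{L'}\,|\langle h_J,\mathcal Ch_I\rangle|\le2\sum_i\Big|\sum_{k\in B_i}(\mathcal Ch_I)_k\Big|.$$
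If $h_I$ is constant on $B_{i-1}\cup B_i\cup B_{i+1}$, the $i$th term is at most $|c_i|/\sqrt b$. At most nine other indices remain, and each contributes at most $\sqrt b|\mathcal C|\le Cw$. So (c) proves (A.5).

By (A.4), Bessel's inequality and (A.5), the sum in the lemma is at most $C\kappa^2(w^2+x^2n^\eta\epsilon^2)$. This is bounded by (A.3). ∎

Let $\xi\in\mathbb R^{nd}$ be standard normal and independent of the data. For $t\ge1$, let $D$ multiply coordinate $I$ by $(e^{2\lambda_It}-1)^{-1/2}$. Put
$$O=DF+\xi,\qquad r(t)=\mathbb E[F-D\xi\mid O].$$

**Lemma A.4 (Velocity).** *Write $L=L_I$, $\lambda=\lambda_I$ and $\epsilon_L=\epsilon+\min(1,b/L)^{1/2}$. For $t\ge1$,*
$$\|r_I(t)\|_q\le C\big(\sqrt\lambda+t^{-1/2}+t^{-1}\sqrt L\,\kappa\epsilon_L\big).$$

*Proof.* **Step 1: local contributions.** Let $|y|_*^2=\sum_J|y_J|^2/\lambda_J$, so that $|Dy|\le|y|_*/\sqrt t$. Write $F=\sum_kP_k+\sum_iQ_i$, where
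$$(P_k)_J=h_J(k)\zeta_k^{L_J},\qquad(Q_i)_J=\bar h_J(i)W_i^{L_J},$$
and $\bar h_J(i)$ is the average of $h_J$ on $B_i$. Set
$$\bar P_i=\sum_{k\in B_{i-1}\cup B_i}P_k,\qquad\bar Q_i=\sum_{|j-i|\le1}Q_j,$$
$$u_k=|P_k|_*,\qquad v_i=\sum_{|j-i|\le1}|Q_j|_*,\qquad\rho_i=|\bar P_i|_*+v_i .$$
We have $u_k^2\le2\sum_{L'}|\zeta_k^{L'}|^2/\omega_{L'}^2$, and similarly for $Q_i$. So (A.3) gives
$$u_k+v_i\le C,\qquad\|u_k\|_p\le C\kappa,\qquad\|v_i\|_p\le C\kappa\sqrt b,\qquad\mathbb E(u_k+v_i)\le Cn^{-\delta/2}.$$
Since $2/p+2s=1$, Hölder's inequality yields, for any $V,V'\ge0$,
$$\mathbb E[VV'(u_k+v_i)]\le C\epsilon^2\|V\|_p\|V'\|_p.\tag{A.6}$$
In particular $\mathbb Eu_k^4\le C\kappa^2\epsilon^2$ and $\mathbb Ev_i^4\le Cb\kappa^2\epsilon^2$. By (A.1) and $w\le\min(z,\sqrt b)$,
$$w\|\rho_i\|_4^2\le Cw(b\kappa^2+\sqrt b\,\kappa\epsilon)\le Cb\kappa\epsilon.\tag{A.7}$$

**Step 2: change of measure.** Let $\phi$ and $U$ be bounded functions of the data, with $\phi$ centered and independent of $F-U$. For bounded measurable $f$, shifting $\xi$ gives
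$$\mathbb E\big[\phi\,e^{-\langle\xi,DU\rangle-|DU|^2/2}f(O)\big]=\mathbb E\big[\phi\,f(D(F-U)+\xi)\big]=0.$$
With $\mathcal R(y)=1-\langle\xi,y\rangle-e^{-\langle\xi,y\rangle-|y|^2/2}$, this says that
$$\mathbb E[\phi\mid O]=\mathbb E\big[\phi\,U^\top D\xi+\phi\,\mathcal R(DU)\mid O\big].\tag{A.8}$$
We have $\mathcal R(0)=0$. Differentiating along a segment gives, for deterministic $|y|,|y'|\le C$,
$$\|\mathcal R(y+y')-\mathcal R(y)\|_q\le C|y'|(|y|+|y'|).\tag{A.9}$$

**Step 3: decomposition.** Write $F_I=\sum_ky_k+\sum_iy_i'$, where $y_k=(P_k)_I$ and $y'_i=(Q_i)_I$. These summands are bounded by $2\sqrt\lambda$, and their second moments sum to at most $C$. At most $L/b$ of the $y_i'$ are nonzero.

Put $U_k=P_k+\bar Q_i$ for $k\in B_i$, and $U_i'=\bar P_i+\bar Q_i$. Then $F-U_k$ does not depend on $X_k$, and $F-U_i'$ does not depend on the data in $B_{i-1}\cup B_i$. Hence
$$\operatorname{Cov}(F_I,F)=\sum_k\mathbb Ey_kU_k^\top+\sum_i\mathbb Ey_i'U_i'^\top.$$
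The shift $DU_i'$ may be large, so we truncate it. Define
$$\chi_i=\mathbf 1\{|\bar P_i|_*\le\sqrt t\},\qquad\phi_i=\chi_i\big(y_i'\,\mathbb E\chi_i-\mathbb E[y_i'\chi_i]\big),\qquad f_i=y_i'-\phi_i .$$
Both $\phi_i$ and $f_i$ are centered functions of the data in $B_{i-1}\cup B_i$. Applying (A.8) to $(y_k,U_k)$ and $(\phi_i,U_i')$ gives $r_I(t)=\mathbb E[T_1+\dots+T_5\mid O]$, where
$$\begin{aligned}
T_1&=\sum_if_i-\sum_i(\mathbb Ef_iU_i'^\top)D\xi,\\
T_2&=\sum_i(\phi_iU_i'^\top-\mathbb E\phi_iU_i'^\top)D\xi+\sum_i\phi_i\mathcal R(DU_i'),\\
T_3&=\sum_k(y_kU_k^\top-\mathbb Ey_kU_k^\top)D\xi,\\
T_4&=\sum_ky_k\mathcal R(DU_k),\\
T_5&=\operatorname{Cov}(F_I,F)D\xi-(D\xi)_I .
\end{aligned}$$
It suffices to bound each $\|T_j\|_q$. We integrate over $\xi$ first, using (A.9) and $\|H\xi\|_q\le C|H|_{\rm HS}$ for a fixed matrix $H$. Lemma A.3 gives $\|T_5\|_q\le Ct^{-1/2}$.

**Step 4: the terms $T_1$ and $T_2$.** Let $\tau_i=\rho_i/\sqrt t$. Then $|DU_i'|\le\tau_i$ and $1-\chi_i\le\tau_i$, and $\tau_i\le C$ wherever $\phi_i\ne0$. Both $|\phi_i|$ and $|f_i|$ are at most $C\sqrt\lambda$. Since $\mathbb Ey_i'=0$, we also have
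$$|\phi_i|\le|y_i'|+\mathbb E|y_i'|,\qquad|f_i|\le|y_i'|(\tau_i+\mathbb E\tau_i)+\mathbb E[|y_i'|\tau_i].$$
By (A.7), $\mathcal M:=\sum_i\|y_i'\|_2\|\tau_i\|_4^2\le C\sqrt L\kappa\epsilon/t$. Hölder's inequality gives
$$\sum_i\mathbb E\big[|f_i|\tau_i+|\phi_i|\tau_i^2\big]\le C\mathcal M,\qquad\sum_i\mathbb E\big[|f_i|^2+|\phi_i|^2\tau_i^2\big]\le C\sqrt\lambda\,\mathcal M .$$
The variables $|f_i|$, $|\phi_i|\tau_i$ and $|\phi_i|\tau_i^2$ are bounded by $C\sqrt\lambda$. So (A.1) and (A.2) give $\|T_1\|_q+\|T_2\|_q\le C(\sqrt\lambda+\mathcal M)$.

**Step 5: the terms $T_3$ and $T_4$.** Put $\bar y_i=\sum_{k\in B_i}y_k$ and $\alpha_i=\sum_{k\in B_i}|y_k|u_k$. Applying (A.1) within each block and summing gives
$$\sum_i\mathbb E|\bar y_i|^2\le C,\qquad\sum_i\mathbb E\big[|\bar y_i|^q+|\alpha_i-\mathbb E\alpha_i|^q\big]\le C(1+\sqrt\lambda)^q.\tag{A.10}$$
We have $\sum_ky_kU_k^\top D=\sum_ky_kP_k^\top D+\sum_i\bar y_i\bar Q_i^\top D$. The summands have Hilbert–Schmidt norms at most $C|y_k|/\sqrt t$ and $C|\bar y_i|/\sqrt t$. Thus (A.1) gives $\|T_3\|_q\le C(1+\sqrt\lambda)/\sqrt t$.

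In $T_4$, add and subtract $\mathcal R(D\bar Q_i)$. By (A.9), $\|T_4\|_q\le Ct^{-1}\|\sum_iZ_i\|_q$, where
$$Z_i=|\bar y_i|v_i^2+\sum_{k\in B_i}|y_k|u_k(u_k+v_i)\le C(|\bar y_i|+\alpha_i).$$
By (A.6), the second parts have total mean at most $C\sqrt L\kappa\epsilon^2$. If $L\ge b$, Cauchy–Schwarz bounds the total mean of the first parts by $C\sqrt{L/b}\cdot\sqrt b\,\kappa\epsilon$. If $L<b$, only one of them is nonzero, and its mean is at most $C$. Finally,
$$\Big(\sum_i(\mathbb E\alpha_i)^q\Big)^{1/q}\le\Big(\max_i\mathbb E\alpha_i\sum_i\mathbb E\alpha_i\Big)^{1/2}\le C\sqrt L\kappa\min(1,b/L)^{1/2}.$$
By (A.2) and (A.10), $\|T_4\|_q\le Ct^{-1}(1+\sqrt\lambda+\sqrt L\kappa\epsilon_L)$. ∎

**Proof of Theorem A.1.** Define
$$F_I(t)=e^{-\lambda_It}F_I+(1-e^{-2\lambda_It})^{1/2}\xi_I .$$
The vector $F(t)$ is an invertible rescaling of $O$. Differentiation gives
$$\mathbb E[\dot F_I(t)\mid F(t)]=-\lambda_Ie^{-\lambda_It}r_I(t).$$
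The laws of $F(t)$ solve the continuity equation with this conditional expectation as velocity field.

We have $r(t)=(\mathrm{Id}+D^2)\mathbb E[F\mid O]-DO$, and the derivative of $\mathbb E[F\mid O]$ in $O$ is $\operatorname{Cov}(F\mid O)D$. Since $F$ is bounded, the field is smooth and globally Lipschitz in space, locally uniformly in $t\ge1$. For such a field, the solution of the continuity equation is the image of the initial law under the ODE flow (Ambrosio, Gigli and Savaré, 2008, Proposition 8.1.8). So the ODE solution started from $F(1)$ has the law of $F(t)$ at every time $t\ge1$.

By Lemma A.4 this solution converges in $L^q$ as $t\to\infty$. Its limit $F^\infty$ is standard normal, because $F(t)\to\xi$.

By (A.1), $\|F_I\|_q\le C(1+\sqrt{\lambda_I})$, and hence $\|F_I-F_I(1)\|_q\le C\sqrt{\lambda_I}$. Integrating Lemma A.4 and using $\lambda_I\ge1/n$ gives, with $L=L_I$,
$$\sqrt L\,\|F_I-F_I^\infty\|_q\le C\omega_L(1+\omega_L\kappa\epsilon_L\log n).\tag{A.11}$$
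There are two cases.

- If $L>L_0$, then $\epsilon_L\le2\epsilon$, so (A.11) is at most $C\omega_L=Cx(L/n)^{1/(2p)}$.
- If $L\le L_0$, then $\omega_L\kappa\le C\sqrt{\log n}$, so (A.11) is at most $Cxn^{-\eta/(2p)}\log^{3/2}n$.

The vectors $N_k=\sum_Ih_I(k)F_I^\infty$ are i.i.d. standard normal. For each $m$, at most two functions $h_I$ of a given length $L$ have $\sum_{k\le m}h_I(k)\ne0$, and these sums are at most $\sqrt L$ in modulus. Therefore
$$\Big\|\max_m\Big|\sum_{k\le m}(\tilde Y_k-N_k)\Big|\Big\|_q\le C\sum_L(n/L)^{1/q}\max_{L_I=L}\sqrt L\,\|F_I-F_I^\infty\|_q\le Cx,$$
since $1/q=\eta/(4p)$. Lemma A.2 completes the proof. ∎

## Appendix B. KMT for SGD

If $\mathbb E[V\mid U]=0$, then
$$\|U+V\|_p^2\le\|U\|_p^2+(p-1)\|V\|_p^2.\tag{B.1}$$
Rio (2009) proves this for real variables. The vector case follows by taking inner products with an independent standard normal vector.

Throughout, $\gamma\le\gamma_0$. The map $\theta\mapsto\theta-\gamma\nabla G(\theta)$ multiplies distances by a factor in $[1/2,1-\mu\gamma]$. By (B.1), two runs of (1) with the same data satisfy
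$$\|\theta_k-\theta_k'\|_p^2\le(1-\mu\gamma)\|\theta_{k-1}-\theta_{k-1}'\|_p^2.\tag{B.2}$$
This contraction gives the stationary solution and $\|\theta_k-\theta_k^\circ\|_p\le Ce^{-c\gamma k}$; see also Li et al. (2026, Theorem 1).

The path $\bar\theta_k$ stays in the ball of Assumption 4, on which $S(\cdot)^{1/2}$ is Lipschitz. Hence
$$|\bar\theta_k-\theta^*|+|A_k-A|+|S_k^{1/2}-S^{1/2}|\le Ce^{-\mu\gamma k},\qquad\sum_k|S_{k+1}^{1/2}-S_k^{1/2}|\le C.\tag{B.3}$$

Let $\psi(y)=\sqrt{1+|y|^2}-1$, which is comparable to $\min(|y|,|y|^2)$. The next lemma controls the Taylor remainder in $L^p$ without $2p$ moments.

**Lemma B.1.** *Let $y_k=y_{k-1}'+h_k$ be adapted, with $y_{k-1}'$ known at time $k-1$. Suppose that*
$$\tfrac12|y_{k-1}|\le|y_{k-1}'|\le(1-c\gamma)|y_{k-1}|,\qquad\mathbb E_{k-1}h_k=0,\qquad\mathbb E_{k-1}|h_k|^p\le C\gamma^p(1+|y_{k-1}|)^p.$$
*If the bounds $\|y_k\|_p\le C\sqrt\gamma$ and $\|\psi(y_k)\|_p\le C\gamma^{1-1/p}$ hold at $k=0$, then they hold for all $k$ with a larger constant.*

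*Proof.* For small $\gamma$, (B.1) gives $\|y_k\|_p^2\le(1-c\gamma)\|y_{k-1}\|_p^2+C\gamma^2$. This proves the first bound, and hence $\|h_k\|_p\le C\gamma$.

Write $\psi(y_k)=\psi(y_{k-1}')+d_k+\varrho_k$, where $d_k=\langle\nabla\psi(y_{k-1}'),h_k\rangle$. The function $\psi$ is radial, convex and 1-Lipschitz, with $\psi(0)=0$. Together with concavity of the square root, this gives
$$\psi(y'_{k-1})\le(1-c\gamma)\psi(y_{k-1}),\qquad0\le\varrho_k\le\min\Big\{2|h_k|,\frac{|h_k|^2}{2\sqrt{1+|y_{k-1}'|^2}}\Big\}.$$
Also $|\nabla\psi(y)|\le\min(1,|y|)$. Therefore $\mathbb E_{k-1}d_k^2\le C\gamma^2|y_{k-1}|^2$ and $\mathbb E_{k-1}\varrho_k\le C\gamma^2(1+|y_{k-1}|)$. Iterating,
$$\psi(y_k)\le\psi(y_0)+\sum_{j\le k}(1-c\gamma)^{k-j}(d_j+\varrho_j).$$
By (A.1) and (A.2), the sum has $L^p$ norm at most $C(\gamma+\gamma^{1-1/p})$. ∎

Put $e_k=\theta_k-\bar\theta_k$, $\tilde e_k=e_k-\mathbb Ee_k$ and $\varepsilon(\theta,X)=\nabla G(\theta)-\nabla g(\theta,X)$. Define
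$$Z_k=\varepsilon(\bar\theta_{k-1},X_k),\qquad D_k=\varepsilon(\theta_{k-1},X_k)-Z_k,\qquad R_k=A_ke_{k-1}-\nabla G(\theta_{k-1})+\nabla G(\bar\theta_{k-1}).$$
With $U_k=D_k+R_k-\mathbb ER_k$ and $\Xi_k=Z_k+U_k$, we have
$$\tilde e_k=(\mathrm{Id}-\gamma A_k)\tilde e_{k-1}+\gamma\Xi_k.\tag{B.4}$$

Let $a=(4-p)_+/(2p)$, so that $0\le a<1/p$. Let $\ell$ be the power of two in $[1/\gamma,2/\gamma)$, and divide time into consecutive *windows* of length $\ell$. For deterministic matrices with $|H_k|\le C$, let $V_j$ be the sum of $H_kU_k$ over window $j$. For $l\ge0$ define
$$V_{j,l}=\mathbb E[V_j\mid\text{data in windows }j-l,\dots,j]-\mathbb E[V_j\mid\text{data in windows }j-l+1,\dots,j].$$
Then $V_j=\sum_lV_{j,l}$. For fixed $l$, the $V_{j,l}$ split into $l+1$ families of independent centered variables.

**Lemma B.2.** *For a constant $\rho<1$,*
$$\|V_{j,l}\|_p\le C\rho^l\ell^{1/p},\qquad\|V_{j,l}\|_2\le C\rho^l\ell^a.\tag{B.5}$$
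*Moreover, for all $j\ge0$ and $N\ge1$,*
$$\Big\|\max_{m\le N}\Big|\sum_{k=j+1}^{j+m}H_kU_k\Big|\Big\|_p\le C\big(N^{1/p}+\sqrt{N\gamma}\,\ell^a\big).\tag{B.6}$$

*Proof.* Lemma B.1 applies to $e_k$. Let primes denote the run in which $X_1,\dots,X_t$ are replaced by independent copies. Lemma B.1 then also applies to $y_k=(1-\mu\gamma/2)^{-k}(e_{t+k}-e'_{t+k})$.

For each of these variables, $\psi$ has $L^p$ norm at most $C\gamma^{1-1/p}$ and $L^{p/2}$ norm at most $C\gamma$. By interpolation, its $L^2$ norm is at most $C\gamma^{1-a}$.

The Hessian is bounded and Lipschitz. Hence $|R_k|\le C\psi(e_{k-1})$ and, for $k>t$,
$$\begin{aligned}|R_k-R_k'|&\le C|e_{k-1}-e_{k-1}'|\min(1,|e_{k-1}|+|e_{k-1}'|)\\&\le Ce^{-c\gamma(k-t)}\{\psi(y_{k-1-t})+\psi(e_{k-1})+\psi(e_{k-1}')\}.\end{aligned}$$
The martingale differences $D_k$ and $D_k-D_k'$ have $L^p$ norms at most $C\sqrt\gamma$ and $C\sqrt\gamma e^{-c\gamma(k-t)}$, respectively.

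Take $t$ to be the last time before window $j-l$. Sum over window $j$, using the triangle inequality for $R$ and (A.1) for $D$. This bounds $V_j-V_j'$ as in (B.5), and bounds $V_j$ itself as in (B.5) with $l=0$. Conditional Jensen's inequality gives (B.5).

For $N\le\ell$, the same estimates bound the left side of (B.6) by $C(\sqrt{N\gamma}+N\gamma^{1-1/p})\le CN^{1/p}$. For $N>\ell$, the maximum over incomplete windows therefore costs at most $C(N/\ell)^{1/p}\ell^{1/p}$. For complete windows, apply (A.1) to each independent family and sum over $l$, using $\sum_l(l+1)\rho^l<\infty$. ∎

**Lemma B.3.** *Let $y_k=(\mathrm{Id}-\gamma A_k)y_{k-1}+\gamma H_kf_k$ with $y_0=0$, where $|H_1|+\sum_k|H_{k+1}-H_k|\le C$. Then*
$$\frac1\gamma\max_{k\le n}|y_k|+\max_{m\le n}\Big|\sum_{k\le m}y_k\Big|\le C\max_{m\le n}\Big|\sum_{k\le m}f_k\Big|.$$

*Proof.* Call the maximum on the right $\mathcal T$. Summation by parts shows that $t_k=\sum_{j\le k}H_jf_j$ satisfies $|t_k|\le C\mathcal T$. The identity
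$$y_k-\gamma t_k=(\mathrm{Id}-\gamma A_k)(y_{k-1}-\gamma t_{k-1})-\gamma^2A_kt_{k-1}$$
gives $|y_k|\le C\gamma\mathcal T$. Summing the recursion gives
$$A\sum_{k=1}^my_{k-1}=t_m-y_m/\gamma-\sum_{k=1}^m(A_k-A)y_{k-1},$$
and (B.3) finishes the proof. ∎

**Lemma B.4.** $|\mathbb Ee_k-\beta_\gamma|\le C\min(\gamma,e^{-c\gamma k})$ *and* $|M-\mathrm{Id}|\le C\gamma^{1/2-a}$.

*Proof.* Since $|\mathbb ER_k|\le C\gamma$, the recursion for $\mathbb Ee_k$ gives $|\mathbb Ee_k|\le C\gamma$. By (B.2) and (B.3), $|\mathbb Ee_k-\beta_\gamma|\le Ce^{-c\gamma k}$. These two bounds imply the first claim.

Let $\tilde e_k^\circ=\theta_k^\circ-\mathbb E\theta_k^\circ$ and $\Xi_k^\circ=A\tilde e^\circ_{k-1}+(\tilde e_k^\circ-\tilde e^\circ_{k-1})/\gamma$. The second term telescopes, so $\Xi^\circ$ has long-run covariance $\Omega_\gamma$. By (B.2)–(B.4),
$$\|\Xi_k-\Xi_k^\circ\|_2+|\operatorname{Cov}(\Xi_0^\circ,\Xi_k^\circ)|\le C\gamma^{-2}e^{-c\gamma k}.\tag{B.7}$$
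Hence $\Omega_\gamma=\lim_NN^{-1}\operatorname{Cov}\sum_{k\le N}(Z_k+U_k)$. The $Z_k$ alone give the limit $S$. So (B.6) yields $|\Omega_\gamma-S|\le C\gamma^{1/2-a}$, and the second claim follows. ∎

**Proof of Theorem 3.1.** We may assume that $n$ is a large power of two and that $|M-\mathrm{Id}|\le1/2$. Write
$$\theta_k-\theta_k^\diamond=(\mathbb Ee_k-\beta_\gamma)+(\tilde e_k-e_k^\diamond).$$
By Lemma B.4, the first term is at most $C\gamma$, and its partial sums are at most $C\min\{n\gamma,\log(1/\gamma)\}\le C\log n$. By (B.4) and Lemma B.3, it remains to construct $N_k$ with
$$\Big\|\max_{m\le n}\Big|\sum_{k\le m}(\sigma_k^{-1}\Xi_k-N_k)\Big|\Big\|_p\le Cn^{1/p}.\tag{B.8}$$

Take $H_k=\sigma_k^{-1}$ in Lemma B.2, and put $\zeta_k=\sigma_k^{-1}Z_k$. Let $\nu$ be the power of two in $[\log^2n,2\log^2n)$, and set
$$\delta=\frac{1/p-a}{2p},\qquad b=\nu\ell,\qquad w=\sqrt\nu\,\ell^a,\qquad z=n^{1/p-\delta}.$$

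*Case 1: $b>n^{1-2p\delta}$.* Here
$$\sqrt{n\gamma}\,\ell^a\le Cn^a(n/\ell)^{1/2-a}\le Cn^{a+p\delta}\log n\le Cn^{1/p}.$$
By (B.6), Lemma B.4 and (A.1), the maximal partial sums of $\sigma_k^{-1}U_k$ and of $(M-\mathrm{Id})\zeta_k$ are at most $Cn^{1/p}$ in $L^p$. The vectors $M\zeta_k=S_k^{-1/2}Z_k$ are independent with identity covariance. Applying Theorem A.1 to them, with block length one and no perturbation, gives (B.8).

*Case 2: $b\le n^{1-2p\delta}$.* Now $w\le\min(z,\sqrt b)$. Let $W_i$ be the sum of the $V_{j,l}$ over the $\nu$ windows $j$ in $B_i$ and over $l\le\nu$. It depends only on the data in $B_{i-1}\cup B_i$. The omitted layers $l>\nu$ have total $L^p$ norm at most $Cn\rho^\nu\le Cn^{-10}$. We check the hypotheses of Theorem A.1.

For (a), $\operatorname{Cov}\zeta_k=(M^\top M)^{-1}$ and $w/\sqrt b=\ell^{a-1/2}$, so Lemma B.4 applies.

For (b), (B.5) and (A.1) give $\|W_i\|_2\le Cw$ and $\|W_i\|_p\le C(w+b^{1/p})\le C\sqrt b$. For the tail condition, split each $|V_{j,l}|$ at the level $\rho^lb^{1/p}$. Over $B_i$, the small parts sum to at most $C\nu b^{1/p}\le z/2$. For fixed $l$, the large parts have total mean at most $C\nu\ell\rho^lb^{1/p-1}=C\rho^lb^{1/p}$. By (A.2), the sum $V_i^*$ of all the large parts satisfies $\|V_i^*\|_p\le Cb^{1/p}$. Thus
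$$\sum_{j\text{ in }B_i}\sum_l|V_{j,l}|\le z/2+V_i^*,\qquad\mathbb E(V_i^*)^p\le Cb.\tag{B.9}$$
In particular $|W_i|\mathbf 1\{|W_i|>z\}\le2V_i^*$, which proves (b).

For (c), only $B_{i-1},B_i,B_{i+1}$ contribute to $c_i$. So (a) and (b) give $|c_i|\le Cw\sqrt b$ for every $i$. If $3\le i<n/b$, these three blocks lie after time $b$. We have $\gamma b\ge\log^2n$ and $1/\gamma\le n$. By (B.3) and (B.7), the sums of $Y$ over these blocks are within $Cn^{-10}$ in $L^2$ of the sums of $\Omega_\gamma^{-1/2}\Xi^\circ$. For the latter sequence the corresponding covariance is $b\,\mathrm{Id}+O(n^{-10})$, since only lags beyond $b$ are missing. So $|c_i|\le C/n$ for all but three indices, and (c) follows because $w\ge1$.

Theorem A.1 now couples the partial sums of $Y$ with a Gaussian walk. These sums differ from those of $\sigma_k^{-1}\Xi_k$ by at most the omitted layers, one incomplete window, and $2\max_i(z/2+V_i^*)$. By Lemma B.2 and (B.9), the maximal difference is at most $Cn^{1/p}$ in $L^p$. This proves (B.8). ∎

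**Proof of Theorem 3.2.** Let $\Delta=\theta_0^\circ-\theta^*$ and $V=\mathbb E\Delta\Delta^\top$. Lemma B.1, applied to the run started at $\theta^*$, gives $\|\Delta\|_p\le C\sqrt\gamma$. Since $p>2$, we have $\mathbb E|\Delta|^2\varphi(\Delta)=o(\gamma)$ for every bounded $\varphi$ that tends to zero at the origin. Stationarity of the second and first moments in (1) therefore gives
$$AV+VA=\gamma S+o(\gamma),\qquad A\beta_\gamma+\tfrac12\nabla^3G(\theta^*)[V]=o(\gamma).$$
Hence $d_\gamma:=\beta_\gamma-\gamma\beta=o(\gamma)$.

Divide $\{1,\dots,n\}$ into $J=\lceil n^{1/2-a}/\log n\rceil$ consecutive groups of nearly equal size, and let $\Pi$ average over each group. With $N_k$ from Theorem 3.1, put
$$N_k'=N_k+(M-\mathrm{Id})(\Pi N)_k+S_k^{-1/2}A_kd_\gamma.$$
The Kullback–Leibler divergence of the law of $N'$ from the standard normal law is
$$\frac J2\{\operatorname{tr}MM^\top-d-\log\det MM^\top\}+\frac12\sum_k|S_k^{-1/2}A_kd_\gamma|^2\le C\big(J|M-\mathrm{Id}|^2+n|d_\gamma|^2\big).$$
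This tends to zero, because $|M-\mathrm{Id}|^2\le Cn^{a-1/2}$. By Pinsker's inequality and maximal coupling, there are i.i.d. standard normal vectors $N_k^\dagger$ with $\mathbb P(N^\dagger=N')\to1$. Use them to drive $\theta^\dagger$.

On the event $N^\dagger=N'$, the difference $y_k=\theta_k^\diamond-\theta_k^\dagger$ satisfies
$$y_k=(\mathrm{Id}-\gamma A_k)y_{k-1}+\gamma S_k^{1/2}(M-\mathrm{Id})(N-\Pi N)_k,\qquad y_0=d_\gamma.$$
The initial value contributes $O(|d_\gamma|/\gamma)=o(1)$ to the partial sums. The partial sums of $N-\Pi N$ are centered Gaussian with variance at most $Cn/J$. By Lemma B.3,
$$\max_m\Big|\sum_{k\le m}y_k\Big|=O_{\mathbb P}\big(1+|M-\mathrm{Id}|\sqrt{n\log n/J}\big)=O_{\mathbb P}(n^a\log n).$$
This is $o_{\mathbb P}(n^{1/p})$, and Theorem 3.1 completes the proof. ∎

**Proof of Corollary 4.1.** Let $\theta_k'$ be the run started at $\theta^*$ with the same data. It satisfies Assumption 4. By (B.2),
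$$\sum_{k>n_0}\|\theta_k-\theta_k'\|_p\le C\gamma^{-1}e^{-\mu\gamma n_0/2}\le C\gamma.$$
Apply Theorem 3.1 to $\theta'$ with horizon $n_0+n$. ∎

## Appendix C. Proofs of the lower bounds

**Proof of Proposition 5.1.** We have $\Sigma:=\sum_{k\le n}\theta_k=\sum_ja_jX_j$, with $a_j=1-(1-\gamma)^{n-j+1}$. At least $n/2$ of the $a_j$ are at least $1-e^{-1/2}$. Hence $(\sum_ja_j^p)^{1/p}>n^{1/p}/4$.

Let $X$ be symmetric, with $|X|=y$ with probability $y^{-p}$ and $|X|=1$ otherwise. Let $E$ be the event that some $|X_j|$ equals $y$. As $y\to\infty$ with $n$ fixed, $\mathbb P(E)\to0$ and $\liminf\|\Sigma\mathbf 1_E\|_p^p\ge\sum_ja_j^p$.

Suppose that for every large $y$ some Gaussian $N$ has $\|\Sigma-N\|_p<n^{1/p}/4$. These Gaussians are bounded in $L^p$, hence in $L^{2p}$. So $\|N\mathbf 1_E\|_p\to0$, which contradicts the two lower bounds above. ∎

**Proof of Theorem 5.2.** The recursion is
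$$u_k=(1-\gamma)u_{k-1}+\gamma X_k(1+v_{k-1}),\qquad v_k=(1-\gamma)v_{k-1}+\gamma X_ku_{k-1}.$$
Let $\hat u_k=\gamma\sum_{j\le k}(1-\gamma)^{k-j}X_j$. Lemmas B.1 and B.3 do not use Assumption 4. Lemma B.1 gives $\mathbb Eu_k^2\le C\gamma$. Martingale orthogonality then gives $\mathbb Ev_k^2\le C\gamma^2$ and $\mathbb E(u_k-\hat u_k)^2\le C\gamma^3$. Lemma B.3, Doob's inequality and summation of the recursion for $v$ yield
$$\max_{m\le n}\Big|\sum_{k\le m}(u_k-\hat u_k)\Big|=O_{\mathbb P}(1),\qquad\sum_{k\le n}v_k=\sum_{k\le n}X_k\hat u_{k-1}+O_{\mathbb P}(1).\tag{C.1}$$

Divide time into $T$ windows of length $1/\gamma$. Let $y_i$ be $\sqrt\gamma$ times the sum of $\hat u_k$ over window $i$. Then $y=H(X_1,\dots,X_n)^\top$, where $H$ is a $T\times n$ matrix with nonnegative entries and $|H|\le1$. Moreover $H_{ij}\ge c\sqrt\gamma$ for $j$ in the first half of window $i$. Put
$$Q=\frac{|y|^2-\mathbb E|y|^2}{\sqrt T},\qquad V=\frac1{\sqrt T}\sum_{k\le n}X_k\hat u_{k-1}.$$
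These are centered Rademacher polynomials of degree two, with $\mathbb EQ^2\le2|H^\top H|_{\rm HS}^2/T\le2$ and $\mathbb EV^2\le C$. By hypercontractivity they are bounded in $L^4$. Keeping only the pairs that lie in the first half of a common window gives
$$\operatorname{Cov}(Q,V)=\frac{2\gamma}T\sum_{j<k}(H^\top H)_{jk}(1-\gamma)^{k-1-j}\ge c.\tag{C.2}$$

Suppose a Gaussian approximation with error $o_{\mathbb P}(n^{1/6})=o_{\mathbb P}(\sqrt T)$ exists. By (C.1), it yields jointly Gaussian $(y^\diamond,V^\diamond)$ with
$$|y^\diamond-y|=\sqrt{T\gamma}\;o_{\mathbb P}(\sqrt T)=o_{\mathbb P}(1),\qquad V^\diamond-V=o_{\mathbb P}(1).$$
Since $|y|=O_{\mathbb P}(\sqrt T)$, we also have $Q^\diamond:=(|y^\diamond|^2-\mathbb E|y|^2)/\sqrt T=Q+o_{\mathbb P}(1)$.

A tight family of Gaussian polynomials of degree at most two is bounded in $L^4$, by hypercontractivity and the Paley–Zygmund inequality. So $Q^\diamond-Q$ and $V^\diamond-V$ tend to zero in $L^2$. By (C.2), $\liminf\operatorname{Cov}(Q^\diamond,V^\diamond)\ge c$.

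On the other hand, write $\mathbb Ey^\diamond=|\mathbb Ey^\diamond|\,\alpha$ with $|\alpha|=1$. The Gaussian variables $\langle\alpha,y^\diamond\rangle=\langle\alpha,y\rangle+o_{\mathbb P}(1)$ are tight, because $|H|\le1$. So their means $|\mathbb Ey^\diamond|$ and their variances are bounded. Centered Gaussian third moments vanish, and therefore
$$\operatorname{Cov}(Q^\diamond,V^\diamond)=\frac{2|\mathbb Ey^\diamond|}{\sqrt T}\operatorname{Cov}\big(\langle\alpha,y^\diamond\rangle,V^\diamond\big)\longrightarrow0.$$
This is a contradiction. ∎
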